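\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{deff}[thm]{\bf Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Qed}{\hfill$\diamond$}
\newcommand{\pfbox}{\hfill\rule{1.5ex}{1.5ex}\medskip}

\begin{document}
\title{Order-Optimal Online Control Beyond the Guaranteed Reachable Set of Unknown Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long it takes to drive an unknown control-affine system in $\R^d$, $d\geq2$, to a target that may lie far outside its guaranteed reachable set. The controller knows the dynamics at the initial state and their global Lipschitz constants, and it observes one noise-free run. Suppose that some trajectory, unknown to the controller, reaches the target in time $T$. Suppose also that along this trajectory the system is fully actuated, the input matrix has bounded condition number, and cancelling the drift takes at most a fixed fraction, less than one, of the available input. We construct a single sampled-data controller that arrives exactly within a time of order $e^{(d-1)\lambda T/2}-1$, with an explicit rate $\lambda$. We also prove a worst-case lower bound for all controllers, including randomized ones, which matches this up to a factor independent of $T$. The upper bound rests on a geometric theorem: for every $1$-Lipschitz function $s\geq0$, balls of radius $R$ in the metric $|dx|/s(x)$ have volume $O(e^{(d-1)R})$, as in hyperbolic space.
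\end{abstract}

\section{Introduction}\label{sec:intro}
A system whose dynamics have changed abruptly may still have to complete a long maneuver, with no model and no opportunity to restart.

We consider a control-affine system whose dynamics are known at the initial state and are otherwise constrained only by Lipschitz constants $L_f$ and $L_G$ for the drift and the input matrix. The states reachable by every system consistent with this information form the Guaranteed Reachable Set (GRS) \cite{ornik2020,shafa2023}. Meng, Shafa, Wei, and Ornik \cite{meng2024} use the local learning method of \cite{ornik2019} to steer such a system close to a chosen point of an underapproximation of the GRS. Their guarantee concerns a short horizon. They leave open how to reach states beyond that set, and suggest generating waypoints online and applying a local method repeatedly. We ask how such waypoints should be chosen, and how much time is lost by not knowing the dynamics.

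Later work iterates local reachability estimates to follow a prescribed path \cite{shafa2025} or to plan over a hierarchy \cite{zhang2026}. To our knowledge, it does not bound the arrival time in terms of the optimal one. Bounds of that kind are known for robots with known dynamics moving among unknown obstacles \cite{papadimitriou1991,gabriely2008,kramer2009}. The closest is due to Brown Kramer and Sabalka \cite{kramer2009}: for a robot of fixed size and clearance in $\R^d$, the best worst-case travel grows as the $d$-th power of the optimal length. Our problem has no fixed length scale. Both the speed of the system and the region on which a measurement is informative can shrink or grow exponentially along a trajectory.

We determine the order of the best worst-case arrival time for systems that are fully actuated along some route to the target. Suppose that the route has duration at most $T$, that the input matrix has condition number at most $C$ along it, and that the drift along it can be cancelled with at most a fraction $\Delta<1$ of the available input. Elsewhere, only the Lipschitz bounds are assumed. Then the best worst-case arrival time equals
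\begin{equation}\label{E:Psi}
\begin{gathered}
\Psi(T):=\frac{e^{(d-1)\lambda T/2}-1}{\lambda},\\
\lambda:=L_G+\min\{L_f,\Delta L_G\},
\end{gathered}
\end{equation}
up to factors depending only on $d$, $C$, $\Delta$, and $L_f/L_G$. This holds for all $T>0$ and $d\geq2$. One controller attains the bound without being told $T$, $C$, or $\Delta$.

An elementary covering of the reachable set gives only the exponent $d\lambda T$, and two ideas improve it to \eqref{E:Psi}. First, a flux argument shows that the reachable set splits into $O(e^{(d-1)\lambda T})$ cells of the local scale, however irregular the dynamics are. For quasihyperbolic metrics, the closest earlier estimate \cite[Theorem 5.2]{zhang2012} assumes an Ahlfors regular boundary and has the dimension of that boundary as its exponent. Second, the exponent is halved, as in bidirectional search \cite{pohl1971}, although the system can explore from only one end. The search from the other end is carried out in an optimistic model, to which the same geometric estimate applies. The controller also uses standard tools: Lipschitz upper envelopes \cite{shubert1972}, optimistic planning with pessimistic execution \cite{turchetta2019}, layered search with pruning \cite{zhou2006}, and interleaved searches with growing budgets \cite{levin1973}.

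Section \ref{sec:pre} formulates the problem. Section \ref{sec:proxy} introduces an overapproximated proxy system and bounds the size of its reachable sets. Section \ref{sec:control} constructs the controller. Section \ref{sec:case} studies a family of systems that yields the lower bound. All proofs are in the appendices.

\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\B(x;r)$ for the closed Euclidean ball, and $e_1,e_2,\dots$ for the coordinate vectors. The operator norm and pseudoinverse of a matrix $M$ are $\|M\|$ and $M^\dagger$. The cardinality of $F$ is $\#F$. A set is $h$-separated if its distinct points are at distance at least $h$. The symbol $A_d$ denotes a positive constant that depends only on $d$ and may change between occurrences.

\section{Preliminaries}\label{sec:pre}
Let $m\geq d\geq2$, and let $\U$ be the closed unit ball of $\R^m$. The unknown system is
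\begin{equation}\label{E:sys}
\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\quad u(t)\in\U,
\end{equation}
with $f:\R^d\to\R^d$ and $G:\R^d\to\R^{d\times m}$. The target is $y\in\R^d$, and we call $(f,G,x_0,y)$ an \emph{instance}. Fix $L_f\geq0$ and $L_G>0$, and put $c:=L_f+L_G$. We work under two hypotheses: (H1) $f$ is $L_f$-Lipschitz and $G$ is $L_G$-Lipschitz on $\R^d$; (H2) the controller is given $L_f$, $L_G$, $x_0$, $y$, $f(x_0)$, and $G(x_0)$, and measures the state exactly during a single run. Computation time is not counted.

\begin{deff}\label{def:controller}
A \emph{controller} assigns a measurable input to every instance, subject to the following causality condition. Suppose that two instances have the same data in (H2), and that their dynamics agree on an open set containing the controlled trajectory of the first over $[0,t]$. Then their inputs, and hence their trajectories, agree on $[0,t]$. A \emph{randomized controller} is a random choice of controller, independent of the instance. The \emph{arrival time} is $\tau:=\inf\{t\geq0:x(t)=y\}$. \Qed
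\end{deff}

This definition admits controllers that observe the state continuously. The one we construct needs only samples.

\begin{deff}\label{def:regular}
Let $C\geq1$ and $\Delta\in[0,1)$. A state $x$ is \emph{$(C,\Delta)$-regular} if $G(x)$ has rank $d$ and
\[
\|G(x)\|\,\|G(x)^\dagger\|\leq C,\qquad |G(x)^\dagger f(x)|\leq\Delta .
\]
We denote by $\I(C,\Delta,T)$ the set of instances in which some trajectory of \eqref{E:sys} reaches $y$ within time $T$ through $(C,\Delta)$-regular states only. \Qed
\end{deff}

Given $C$ and $\Delta$, we define $\lambda$ and $\Psi$ by \eqref{E:Psi} and put
\[
\kappa:=\frac{2cC}{(1-\Delta)L_G}.
\]

\begin{rem}
The structural hypothesis of \cite{shafa2023,meng2024} confines the state to $x_0+\operatorname{Im}G(x_0)$. When $G(x_0)$ has rank at least two, restricting to this subspace gives our setting, with $d$ equal to the rank. The small-drift condition under which the main algorithm of \cite{meng2024} operates then makes $x_0$ regular for some $C$ and $\Delta$. Definition \ref{def:regular} asks for regularity along one trajectory. Away from it, the input matrix may lose rank and the drift may create traps. If a time-optimal trajectory is regular, $T$ can be taken to be the true minimum time. \Qed
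\end{rem}

\section{Overapproximated Proxy System and Its Reachable Sets}\label{sec:proxy}
The proxy system of \cite{shafa2023,meng2024} is slower than the true system and certifies what it can do. To decide which regions need not be explored, we use a proxy that is faster. The proofs for this section are in Appendix \ref{app:proxy}.

\subsection{The Proxy System}
We attach two lengths to each state:
\begin{equation}\label{E:gauges}
\begin{split}
\rho(x)&:=\frac1c\min_{|\nu|=1}\big(\langle\nu,f(x)\rangle+|G(x)^\top\nu|\big),\\
\sigma(x)&:=\max\Big\{\frac{|f(x)|+\|G(x)\|}{c},\ \frac{\|G(x)\|}{L_G}\Big\}.
\end{split}
\end{equation}
The open set $\X:=\{\rho>0\}$ consists of the states at which zero is an interior point of $f(x)+G(x)\U$. A pair $(\hat f,\hat G)$ is a \emph{model at $p$ with error $\varepsilon$} if $|\hat f-f(p)|+\|\hat G-G(p)\|\leq\varepsilon$. We write $\hat\rho$ and $\hat\sigma$ for the values that \eqref{E:gauges} assigns to the model.

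\begin{lem}\label{lem:gauges}
The following statements hold.
\begin{enumerate}
\item[(a)] The functions $\rho$ and $\sigma$ are $1$-Lipschitz, and $\rho\leq\sigma$.
\item[(b)] A model at $p$ with error $L_Gr$ satisfies $|\hat\rho-\rho(p)|\leq r$ and $|\hat\sigma-\sigma(p)|\leq r$. If $\hat\rho>0$, then $\B(0;c\hat\rho)\subseteq\hat f+\hat G\U$.
\item[(c)] At a $(C,\Delta)$-regular state, $0<\sigma\leq\kappa\rho$ and $|f+Gu|\leq\lambda\sigma$ for all $u\in\U$. \Qed
\end{enumerate}
\end{lem}

For any $1$-Lipschitz $s:\R^d\to[0,\infty)$, consider the proxy system
\begin{equation}\label{E:proxy}
\dot z=s(z)v,\qquad v(t)\in\R^d,\quad |v(t)|\leq1 .
\end{equation}
If $s\geq\sigma$, every regular trajectory of \eqref{E:sys} is a trajectory of \eqref{E:proxy} in the time variable $\lambda t$. On each component of $\{s>0\}$, the minimum time of \eqref{E:proxy} is the metric
\[
k_s(x,z):=\inf_\gamma\int_\gamma\frac{|d\xi|}{s(\xi)},
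\]
where $\gamma$ ranges over rectifiable curves from $x$ to $z$. When $s$ is the distance to the complement of a domain, $k_s$ is the quasihyperbolic metric \cite{gehring1976}.

The usual estimates for that metric hold in general. With $k=k_s(x,z)$,
\begin{gather}
e^{-k}\leq\frac{s(z)}{s(x)}\leq e^{k},\qquad |z-x|\leq(e^k-1)s(x),\label{E:k1}\\
k\leq-\log\Big(1-\frac{|z-x|}{s(x)}\Big)\quad\text{if }|z-x|<s(x).\label{E:k2}
\end{gather}
Indeed, \eqref{E:k1} follows from $|\frac{d}{dt}s(z)|\leq|\dot z|\leq s(z)$, and \eqref{E:k2} follows by integrating along a segment. These estimates show that closed $k_s$-balls are compact. By the Arzel\`a--Ascoli theorem, any two points of a component are therefore joined by a shortest curve.

\subsection{Size of the Reachable Sets}
A measurement at $x$ is informative over a distance proportional to $s(x)$. The cost of exploring a set is thus governed by the number of $k_s$-separated points that it contains.

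\begin{thm}\label{thm:packing}
Let $d\geq2$, let $s:\R^d\to[0,\infty)$ be $1$-Lipschitz, and let $s(o)>0$. For $R\geq0$ and $0<h\leq1$, every subset of $\{z:k_s(o,z)\leq R\}$ that is $h$-separated for $k_s$ has at most
\[
A_d\,h^{-d}e^{(d-1)R}
\]
points. Moreover, $\int_{\{k_s(o,\cdot)\leq R\}}s(z)^{-d}\,dz\leq A_de^{(d-1)R}$. \Qed
\end{thm}

\begin{rem}
The exponent is sharp, since $s(x)=|x_1|$ gives hyperbolic space. Curvature comparison does not apply, because the Lipschitz condition places no lower bound on curvature. Zhang, Kl\'en, Suomala, and Vuorinen \cite[Theorem 5.2]{zhang2012} bound the volume of quasihyperbolic balls by $O(e^{QR})$ when the boundary is compact and Ahlfors $Q$-regular, $0<Q<d$. Theorem \ref{thm:packing} improves this when $Q>d-1$, and it covers every domain. The controller needs this uniformity, since it applies the theorem to functions $s$ built from its own measurements. \Qed
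\end{rem}

The proof sends one unit of flux from $o$ through a tree of overlapping balls. Each point of a well-separated set at distance $R$ absorbs an amount of order $e^{-(d-1)R}$, which limits their number. The next lemma shows that overlaps between different branches create no flux. Its vector field was suggested by the level set formulation of inverse mean curvature flow \cite{huisken2001}, but no result of that theory is used.

\begin{lem}\label{lem:flux}
Let $B_0,\dots,B_n\subset\R^d$ be open balls with centers $p_i$, radii $r_i$, and weights $a_i>0$, where $a_0=1$. Suppose that each $i\geq1$ has a parent $i'<i$ for which the inner radius $r_i^-:=r_{i'}a_i/a_{i'}$ satisfies
\begin{equation}\label{E:parent}
r_i^-<r_i,\qquad |p_i-p_{i'}|+r_i^-<r_{i'} .
\end{equation}
Let $\omega_i$ be the fraction of the area of $\partial B_i$ that lies outside the closures of all the other balls. Then $\sum_i a_i^{d-1}\omega_i\leq1$. \Qed
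\end{lem}

\section{Control Synthesis}\label{sec:control}
The controller grows a tree of waypoints rooted at $x_0$. It moves along the edges using local models, and it uses the proxy system to decide where the tree should grow. We assume $x_0\in\X$, which holds for every instance in $\I(C,\Delta,T)$. The proofs for this section are in Appendix \ref{app:control}.

\subsection{Local Steering and Learning}
The two local operations are elementary. Identification by short test inputs comes from \cite{ornik2019}, and successively shorter corrections based on a frozen model are also used in \cite{padmanabhan2026}.

\begin{lem}\label{lem:local}
Suppose that a model at $p$ with error $L_Gr$ is known and satisfies $\hat\rho\geq8r>0$. Let the current state $x$ and a point $q$ lie in $\B(p;r)$. Each of the following can be done with sample-and-hold inputs while the state stays in $\B(p;3r)\subseteq\X$.
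\begin{enumerate}
\item[(a)] Reach $q$ within time $|x-q|/(4cr)\leq1/(2c)$, with sampling times that accumulate only at arrival.
\item[(b)] For any prescribed $\varepsilon>0$, obtain a model at $q$ with error $\varepsilon$ and finish in $\B(q;\varepsilon)$, using finitely many samples and time at most $1/c$. \Qed
\end{enumerate}
\end{lem}

\subsection{Waypoints}\label{sec:waypoints}
Fix an integer $K\geq1$. Each waypoint $p$ will have $\sigma(p)>0$ and carry a model with error $L_G\sigma(p)/(100K)$. The root $x_0$ carries the exact model. From the values $\hat\rho_p$ and $\hat\sigma_p$ of the model, the controller computes
\[
s_p:=\tfrac32\hat\sigma_p,\qquad r_p:=\frac{s_p}{100K}.
\]
By Lemma \ref{lem:gauges}(b), $\sigma(p)\leq s_p\leq2\sigma(p)$. In particular, the model has error $L_Gr_p$. We call $p$ \emph{usable} if $\hat\rho_p\geq8r_p$. Only usable waypoints receive children, and the children of $p$ lie in $\B(p;r_p/2)$. Every point $q$ of this ball satisfies
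\begin{equation}\label{E:child}
0.49\,s_p\leq\sigma(q)\leq s_p+|q-p|\leq1.01\,s_p .
\end{equation}

We say that the system is \emph{at} a waypoint $q$ if its state is within $\sigma(q)/(400K)$ of $q$. Let $q$ be a usable waypoint $p$ or one of its children. Then \eqref{E:child} has three consequences. A system at $q$ is in $\B(p;r_p)$. A system within $r_p/12$ of $q$ is at $q$. A model at $q$ with error $L_Gr_p/3$ has the accuracy required above.

These tolerances are known to the controller. Hence Lemma \ref{lem:local}(b), applied with the model of the parent, traverses any edge in either direction within time $1/c$. It also supplies the model of a child on the first visit.

\subsection{Search with a Fixed Budget}
A \emph{$(K,R)$-path} is a Lipschitz curve $\gamma:[0,R]\to\R^d$ from $x_0$ to $y$ such that $|\dot\gamma|\leq\sigma(\gamma)$ almost everywhere and $0<\sigma(\gamma)\leq K\rho(\gamma)$ everywhere. By Lemma \ref{lem:gauges}(c), an instance in $\I(C,\Delta,T)$ has a $(K,R)$-path whenever $K\geq\kappa$ and $R\geq\lambda T$: rescale time by $\lambda$ and then let the curve rest at $y$.

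Algorithm \ref{alg:search} builds layers $F_0,F_1,\dots$ of waypoints. Once $F_n$ has been visited, it forms the envelope
\[
\bar\sigma_n(x):=\min_{p\in F_0\cup\dots\cup F_n}\big(s_p+|x-p|\big).
\]
This function is known, positive, $1$-Lipschitz, and at least $\sigma$. We write $k_n:=k_{\bar\sigma_n}$.

\begin{algorithm}[H]
\caption{$\textsc{Search}(K,R)$}\label{alg:search}
\begin{algorithmic}[1]
\Require Integers $K,R\geq1$; the system is at the root $x_0$.
\State $h:=1/(2000K)$, $N:=R/h$, $F_0:=\{x_0\}$.
\For{$n=0,\dots,N-1$}
\State Let $S_n$ be the union of the balls $\B(p;r_p/2)$ over all usable $p\in F_n$.
\State If $y\in S_n$, follow the tree to a corresponding $p$, steer to $y$ by Lemma \ref{lem:local}(a), and stop.
\State Let $E_n$ be the set of $z\in S_n$ with $k_n(x_0,z)\leq(n+1)h$ and $k_n(z,y)\leq R-(n+1)h$.
\State Let $F_{n+1}$ be a maximal $h$-separated subset of $E_n$ for $k_n$. Give each $q\in F_{n+1}$ a usable parent $p\in F_n$ with $|q-p|\leq r_p/2$.
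\State Traverse, depth first, the subtree formed by $F_{n+1}$ and its ancestors. Learn a model at each point of $F_{n+1}$, and return to the root.
\EndFor
\end{algorithmic}
\end{algorithm}

Each layer lies in a ball around $x_0$ and also in a ball around $y$, both for the current envelope. Theorem \ref{thm:packing} can be applied to the smaller one, whose radius is at most $R/2$. This is what halves the exponent.

\begin{prop}\label{prop:search}
On every instance with $x_0\in\X$, $\textsc{Search}(K,R)$ ends within time
\[
A_d\,c^{-1}K^{d+2}e^{(d-1)R/2},
\]
either exactly at $y$ or back at the root. If a $(K,R)$-path exists, it ends at $y$. \Qed
\end{prop}

An unsuccessful search therefore certifies that no $(K,R)$-path exists.

\subsection{Summary of Algorithm}
Algorithm \ref{alg:main} interleaves the searches, so that no parameter has to be supplied. Put $r_*:=\rho(x_0)/8$. Lemma \ref{lem:local} applies to the exact model at $x_0$ with $r=r_*$. A search moves the system only if its root is usable, that is, if $r_{x_0}\leq r_*$. Hence the state lies in $\B(x_0;r_*)$ between searches, and it can be brought to the root, with the tolerance of the next search, within time $1/c$.

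\begin{algorithm}[H]
\caption{Control Synthesis}\label{alg:main}
\begin{algorithmic}[1]
\Require $L_f$, $L_G$, $x_0$, $y$, $f(x_0)$, $G(x_0)$.
\State If $|y-x_0|\leq r_*$, steer to $y$ by Lemma \ref{lem:local}(a) and stop.
\For{rounds $i=1,2,\dots$}
\For{each integer $j\geq0$ with $8j<i$}
\State Bring the system to the root, with $K=2^j$.
\State Run $\textsc{Search}(2^j,i-8j)$; stop if it reaches $y$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Assume (H1), (H2), and $x_0\in\X$. Algorithm \ref{alg:main} keeps the state in $\X$. For all $C\geq1$, $\Delta\in[0,1)$, and $T>0$, and every instance in $\I(C,\Delta,T)$, it reaches $y$ at a time
\[
\tau\leq A_d\,\kappa^{6d}\,\Psi(T).
\]
In particular, it reaches every target in the connected component of $x_0$ in $\X$. \Qed
\end{thm}

\section{Case Study: A Wall with a Hidden Gate}\label{sec:case}
We now show that no controller has a better dependence on $T$. Hiding one opening among many candidates is a familiar device in online navigation \cite{kramer2009}. Here the wall is produced by the dynamics. The proofs for this section are in Appendix \ref{app:case}.

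Put $\ell:=\min\{L_f,\Delta L_G\}$, so that $\lambda=L_G+\ell$. For a $1$-Lipschitz function $s\geq0$, let
\begin{equation}\label{E:wall}
f(x)=\ell\,s(x)e_1,\qquad G(x)=L_G\,s(x)\,[\,I_d\ \ 0\,].
\end{equation}
This system satisfies (H1), and every state with $s(x)>0$ is $(1,\Delta)$-regular. For $s(x)=|x_1|$, the hyperplane $\{x_1=0\}$ cannot be crossed. We open a gate of radius $\delta$ at a point $w$ of the hyperplane by taking
\begin{equation}\label{E:gate}
s^w(x):=\max\{|x_1|,\ \delta-|x-w|\}.
\end{equation}
A controller that knows $w$ travels from $-e_1$ to $e_1$ in time about $(2/\lambda)\log(1/\delta)$. Any other controller faces about $\delta^{1-d}$ possible gates, and inspecting each one takes time of order $1/\lambda$.

\begin{thm}\label{thm:lower}
For $d\geq2$ and $\Delta\in[0,1)$ there is $a_{d,\Delta}>0$ with the following property. For all $m\geq d$, $L_f\geq0$, $L_G>0$, and $T>0$, and every randomized controller, some instance in $\I(1,\Delta,T)$ satisfies
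\[
\mathbb E[\tau]\geq a_{d,\Delta}\Psi(T).
\]
\Qed
\end{thm}

Since $\I(1,\Delta,T)\subseteq\I(C,\Delta,T)$, the two theorems give the result stated in the introduction.

\begin{cor}
Under (H1) and (H2), for all $C\geq1$, $\Delta\in[0,1)$, and $T>0$,
\[
a_{d,\Delta}\Psi(T)\leq\inf_{\text{controllers}}\ \sup_{\I(C,\Delta,T)}\mathbb E[\tau]\leq A_d\kappa^{6d}\Psi(T).
\]
The infimum may be taken over deterministic or over randomized controllers. \Qed
\end{cor}

The power of $\kappa$ has not been optimized. However, the regularity assumption cannot simply be dropped.

\begin{prop}\label{prop:needed}
Let $m=d$ and $L_f=L_G=1$.
\begin{enumerate}
\item[(a)] Let $d\geq3$ and let $C$ be sufficiently large. Every randomized controller has $\mathbb E[\tau]\geq C^{d-2}/A_d$ on some instance in $\I(C,0,7)$.
\item[(b)] For $d=2$, there are two instances in which $y$ is reachable in time $2$, such that every deterministic controller has $\tau=\infty$ on at least one of them. \Qed
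\end{enumerate}
\end{prop}

\section{Conclusion}
Repeated local learning reaches every target that is joined to the initial state by a regular trajectory. If that trajectory takes time $T$, the best worst-case arrival time has order $(e^{(d-1)\lambda T/2}-1)/\lambda$. Not knowing the dynamics thus costs a constant factor on horizons of order $1/\lambda$ and an exponential factor on longer ones.

The optimal dependence on $C$ and $\Delta$ remains open. The results also do not cover measurement noise, the cost of computing the layers, or targets that can be reached only through underactuated states.

\begin{thebibliography}{99}
\bibitem{ornik2020} M. Ornik, ``Guaranteed reachability for systems with unknown dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020. arXiv:1910.00803.
\bibitem{shafa2023} T. Shafa and M. Ornik, ``Reachability of nonlinear systems with unknown dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023. arXiv:2108.11045.
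\bibitem{meng2024} Y. Meng, T. Shafa, J. Wei, and M. Ornik, ``Online learning and control synthesis for reachable paths of unknown nonlinear systems,'' arXiv:2403.03413, 2024.
\bibitem{ornik2019} M. Ornik, S. Carr, A. Israel, and U. Topcu, ``Control-oriented learning on the fly,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{shafa2025} T. Shafa, Y. Meng, and M. Ornik, ``Reachable predictive control: A novel control algorithm for nonlinear systems with unknown dynamics and its practical applications,'' arXiv:2510.02623, 2025.
\bibitem{zhang2026} Z. Zhang and M. Ornik, ``Hierarchical motion planning and control under unknown nonlinear dynamics via predicted reachability,'' arXiv:2604.00320, 2026.
\bibitem{papadimitriou1991} C. H. Papadimitriou and M. Yannakakis, ``Shortest paths without a map,'' \emph{Theoret. Comput. Sci.}, vol. 84, 1991.
\bibitem{gabriely2008} Y. Gabriely and E. Rimon, ``CBUG: A quadratically competitive mobile robot navigation algorithm,'' \emph{IEEE Trans. Robot.}, vol. 24, 2008.
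\bibitem{kramer2009} J. Brown Kramer and L. Sabalka, ``Multidimensional online robot motion,'' arXiv:0903.4696, 2009.
\bibitem{zhang2012} X. Zhang, R. Kl\'en, V. Suomala, and M. Vuorinen, ``Volume growth of quasihyperbolic balls,'' arXiv:1208.5355, 2012.
\bibitem{pohl1971} I. Pohl, ``Bi-directional search,'' \emph{Machine Intelligence}, vol. 6, 1971.
\bibitem{shubert1972} B. O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM J. Numer. Anal.}, vol. 9, 1972.
\bibitem{turchetta2019} M. Turchetta, F. Berkenkamp, and A. Krause, ``Safe exploration for interactive machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{zhou2006} R. Zhou and E. A. Hansen, ``Breadth-first heuristic search,'' \emph{Artificial Intelligence}, vol. 170, 2006.
\bibitem{levin1973} L. A. Levin, ``Universal sequential search problems,'' \emph{Probl. Inf. Transm.}, vol. 9, 1973.
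\bibitem{gehring1976} F. W. Gehring and B. P. Palka, ``Quasiconformally homogeneous domains,'' \emph{J. Analyse Math.}, vol. 30, 1976.
\bibitem{huisken2001} G. Huisken and T. Ilmanen, ``The inverse mean curvature flow and the Riemannian Penrose inequality,'' \emph{J. Differential Geom.}, vol. 59, 2001.
\bibitem{padmanabhan2026} R. Padmanabhan and M. Ornik, ``Finite-time reachability for constrained, partially uncontrolled nonlinear systems,'' arXiv:2604.08327, 2026.
\end{thebibliography}

\appendices

\section{Proofs in Section \ref{sec:proxy}}\label{app:proxy}

\noindent\textbf{Proof of Lemma \ref{lem:gauges}:}
Changing the pair $(f,G)$ by $(\delta f,\delta G)$ changes $c\rho$ and $|f|+\|G\|$ by at most $|\delta f|+\|\delta G\|$, and changes $\|G\|$ by at most $\|\delta G\|$. With (H1) and $L_G\leq c$, this gives the Lipschitz bounds in (a) and the error bounds in (b). Also, $c\rho\leq|f|+\|G\|\leq c\sigma$. The inclusion in (b) holds because $\nu\mapsto\langle\nu,\hat f\rangle+|\hat G^\top\nu|$ is the support function of the compact convex set $\hat f+\hat G\U$.

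At a regular state, $f=GG^\dagger f$. Hence $|f|\leq\Delta\|G\|$ and $\langle\nu,f\rangle\geq-\Delta|G^\top\nu|$. For $|\nu|=1$ we have $|G^\top\nu|\geq\|G^\dagger\|^{-1}\geq\|G\|/C$. Therefore
\[
c\rho\geq(1-\Delta)\|G\|/C,\qquad 0<\sigma\leq2\|G\|/L_G,
\]
which gives $\sigma\leq\kappa\rho$. Finally, $|f|+\|G\|$ is at most $c\sigma$ and at most $(1+\Delta)L_G\sigma$. The smaller of these is $\lambda\sigma$. \pfbox

\noindent\textbf{Proof of Lemma \ref{lem:flux}:}
\emph{Step 1: the vector field.} Put $r_0^-:=0$. For $z\neq p_0$, define
\[
w_i(z):=\frac{a_i}{\max\{|z-p_i|,r_i^-\}}\quad\text{if }z\in B_i,
\]
and $w_i(z):=0$ otherwise. On $B_i$ we have $w_i>a_i/r_i$. For $i\geq1$, it follows that
\[
w_i\leq a_i/r_i^-=a_{i'}/r_{i'}<w_{i'}\quad\text{on }B_{i'}.
\]
Thus $w_i$ is never the largest of these functions on $B_{i'}$. By \eqref{E:parent}, $B_{i'}$ is an open neighborhood of $\B(p_i;r_i^-)$.

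For $z\neq p_0$ in the union of the balls, let $i$ be the least index maximizing $w_i(z)$, and call it active at $z$. Set
\[
X(z):=w_i(z)^{d-1}\nu_i(z),\qquad \nu_i(z):=\frac{z-p_i}{|z-p_i|}.
\]
Outside the union, set $X:=0$. By the previous paragraph, $X(z)=a_i^{d-1}(z-p_i)/|z-p_i|^d$ wherever $i$ is active, and this expression is divergence free. The functions $w_i$ with $i\geq1$ are bounded, so the index $0$ is active near $p_0$.

Let $\Sigma$ be the union of the spheres $\partial B_i$ and of the sets $\{z:a_i|z-p_j|=a_j|z-p_i|\}$ with $p_i\neq p_j$. This is a finite union of spheres and hyperplanes. Off $\Sigma$, two maximizing indices have the same center and weight, so the active index is locally constant. The points lying on two distinct hypersurfaces of $\Sigma$ have zero area.

\emph{Step 2: the sign of the jumps.} Let $z\neq p_0$ lie on exactly one of the hypersurfaces. Let $\nu$ be a unit normal at $z$, pointing from a side labeled $-$ to a side labeled $+$, and let $X^\pm$ be the one-sided limits of $X$. We claim that
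\[
J(z):=\langle X^--X^+,\nu\rangle\geq0 .
\]
The value of $J$ does not depend on the labeling. We may therefore assume $|X^-|\geq|X^+|$ and $X^-\neq0$. Let $i$ be active on the side $-$.

If $z\in\partial B_i$, then $X^-=|X^-|\nu$, so $J\geq0$. Otherwise $w_i$ is continuous at $z$, and maximality forces $|X^+|=|X^-|$. Let $j$ be active on the side $+$. If $z\in\partial B_j$, then $X^+=-|X^+|\nu$, and again $J\geq0$.

It remains to treat $z\in B_i\cap B_j$. By Step 1, $z$ lies outside the closed inner balls of $i$ and $j$, so $\log w_j-\log w_i$ is smooth near $z$. This function is nonpositive on the side $-$ and nonnegative on the side $+$. Its gradient at $z$ is therefore $t\nu$ with $t\geq0$:
\[
\frac{\nu_i}{|z-p_i|}-\frac{\nu_j}{|z-p_j|}=t\nu .
\]
If $t=0$, then $\nu_i=\nu_j$ and $J=0$. If $t>0$, the inner product with $\nu_i-\nu_j$ gives
\[
t\langle\nu_i-\nu_j,\nu\rangle=\frac{1-\langle\nu_i,\nu_j\rangle}{|z-p_i|}+\frac{1-\langle\nu_i,\nu_j\rangle}{|z-p_j|}\geq0 .
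\]
Hence $J=|X^-|\langle\nu_i-\nu_j,\nu\rangle\geq0$, which proves the claim.

\emph{Step 3: the balance of flux.} Remove a small ball around $p_0$, and apply the divergence theorem to each piece into which $\Sigma$ cuts the rest of $\bigcup_iB_i$. These pieces have finite perimeter, and on each of them $X$ agrees with a field that is smooth near its closure. The flux out of the small ball equals the area $\Omega$ of the unit sphere. Summing over the pieces gives $\int_\Sigma J=\Omega$.

On the part of $\partial B_i$ outside the closures of the other balls, $J=(a_i/r_i)^{d-1}$ almost everywhere. These parts are disjoint and have areas $\omega_ir_i^{d-1}\Omega$. Since $J\geq0$ on the rest of $\Sigma$, the lemma follows. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm:packing}:}
Write $k=k_s$. We first prove that, for $R\geq1$, a $2$-separated set $\{z_1,\dots,z_M\}$ on the sphere $\{k(o,\cdot)=R\}$ satisfies
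\begin{equation}\label{E:sphere}
M\leq A_de^{(d-1)R}.
\end{equation}

\emph{Step 1: chains of balls.} Let $\gamma_i:[0,R]\to\R^d$ be a shortest curve from $o$ to $z_i$, parameterized by $k$-length. For $0\leq t\leq R-\frac12$, put
\[
\theta(t):=1-e^{-(R-t)/2}.
\]
By \eqref{E:k2}, every point of $\B(\gamma_i(t);\theta(t)s(\gamma_i(t)))$ is within $k$-distance $(R-t)/2$ of the center. Consequently,
\begin{equation}\label{E:inside}
\B\big(\gamma_i(t);\theta(t)s(\gamma_i(t))\big)\subseteq\{k(o,\cdot)\leq R-\tfrac14\}.
\end{equation}
For a large integer $n$, set $\eta:=(R-\frac12)/n$, $\theta_j:=\theta(j\eta)$, and
\[
q_j:=1-\frac{e^\eta-1+\eta^2}{\theta_j}\in(0,1).
\]
For $0\leq j\leq n$, ball $j$ of chain $i$ has center $p_{ij}:=\gamma_i(j\eta)$ and weight $a_j:=q_0\cdots q_{j-1}$, with $a_0=1$. Its radius is
\[
r_{ij}:=\theta_js(p_{ij})\ \ (j<n),\qquad r_{in}:=|z_i-p_{in}|.
\]
By \eqref{E:inside}, $r_{in}>\theta_ns(p_{in})$. Ball $0$ is common to all chains and is counted once. The parent of each other ball is its predecessor in the chain, so ball $j+1$ has inner radius $q_jr_{ij}$.

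We check \eqref{E:parent} for $0\leq j<n$. By \eqref{E:k1},
\[
|p_{i,j+1}-p_{ij}|+q_jr_{ij}\leq r_{ij}-\eta^2s(p_{ij})<r_{ij}.
\]
Also $r_{i,j+1}\geq e^{-\eta}\theta_{j+1}s(p_{ij})$, and
\[
e^{-\eta}\theta_{j+1}=e^{-\eta}-e^{-\eta/2}(1-\theta_j)\geq\theta_j-\eta>q_j\theta_j .
\]
Thus $r_{i,j+1}>q_jr_{ij}$, and Lemma \ref{lem:flux} applies.

\emph{Step 2: every chain ends in an exposed cap.} Since $k(p_{in},z_i)=\frac12$ and $e^{1/2}-1<\frac23$, estimate \eqref{E:k1} gives
\[
r_{in}\leq\tfrac23\min\{s(p_{in}),s(z_i)\}.
\]
By \eqref{E:k2}, the closure of the last ball of chain $i$ lies within $k$-distance $\frac12+\log3<\frac74$ of $z_i$.

The boundary of this ball passes through $z_i$. Let $\Gamma_i$ be the part of the boundary within Euclidean distance $r_{in}/5$ of $z_i$. It occupies a fraction $\beta_d>0$ of the boundary that depends only on $d$. By \eqref{E:k2}, each $z\in\Gamma_i$ satisfies $k(z,z_i)\leq\log\frac54<\frac14$. Hence $k(o,z)>R-\frac14$, and $k(z,z_l)>\frac74$ for $l\neq i$. By \eqref{E:inside}, the first inequality excludes $z$ from every closed ball with $j<n$. The second excludes it from the last closed ball of every other chain.

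Lemma \ref{lem:flux} now gives $M\beta_da_n^{d-1}\leq1$. As $n\to\infty$,
\[
-\log a_n\to\int_0^{R-1/2}\frac{dt}{\theta(t)}=2\log\frac{e^{R/2}-1}{e^{1/4}-1},
\]
and the limit is at most $R+\log16$. This proves \eqref{E:sphere}.

\emph{Step 3: from spheres to balls.} Let $R\geq0$. For each integer $0\leq j\leq R$, choose a maximal $2$-separated subset of $\{k(o,\cdot)=j\}$, and let $Z$ be their union. By \eqref{E:sphere} and $d\geq2$, we have $\#Z\leq A_de^{(d-1)R}$. Following a shortest curve back toward $o$ shows that the $k$-balls of radius $3$ around the points of $Z$ cover $\{k(o,\cdot)\leq R\}$.

By \eqref{E:k1}, the $k$-ball of radius $3$ around $z$ lies in $\B(z;e^3s(z))$, and $s\geq e^{-3}s(z)$ on it. The integral of $s^{-d}$ over it is therefore at most $A_d$. By \eqref{E:k2}, any two of its points at $k$-distance at least $h$ are at Euclidean distance at least $(1-e^{-h})e^{-3}s(z)\geq he^{-3}s(z)/2$. Comparing Euclidean volumes, an $h$-separated subset of it has at most $A_dh^{-d}$ points. Summing over $Z$ proves both assertions. \pfbox

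\section{Proofs in Section \ref{sec:control}}\label{app:control}

\noindent\textbf{Proof of Lemma \ref{lem:local}:}
Lemma \ref{lem:gauges} gives $\rho(p)\geq7r$, so $\B(p;3r)\subseteq\X$. For $z\in\B(p;3r)$ and $u\in\U$,
\begin{equation}\label{E:velerror}
|f(z)+G(z)u-\hat f-\hat Gu|\leq L_Gr+3cr\leq4cr .
\end{equation}

(a) Let $V:=8cr$ and suppose that $x\neq q$. By Lemma \ref{lem:gauges}(b), some $u\in\U$ satisfies $\hat f+\hat Gu=V(q-x)/|q-x|$. Hold this input for time $|q-x|/V$. As long as the state remains in $\B(p;3r)$, \eqref{E:velerror} gives, at elapsed time $t$,
\[
|x(t)-q|\leq|x-q|-Vt/2 .
\]
For $t>0$ the right side is less than $2r$, so the state cannot reach the boundary of $\B(p;3r)$. At the end of the step, the distance to $q$ has at least halved. The argument used only $|x-q|\leq2r$ and the fact that $x$ is interior to $\B(p;3r)$, so the step can be repeated. The durations sum to at most $2|x-q|/V$, and the state converges to $q$.

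(b) Let $0<\zeta\leq\min\{r,\varepsilon\}$. Run the steps of (a) until the state is within $\zeta/2$ of $q$, which takes finitely many of them. Then apply $0,e_1,\dots,e_m$ for time $\delta t$ each. By \eqref{E:velerror}, the speed is at most the known number $|\hat f|+\|\hat G\|+4cr$. We can thus choose $\delta t$ so that the state stays in $\B(q;\zeta)$ and $(m+1)\delta t\leq1/(2c)$.

The difference quotient of the state under the input $u$ is then within $c\zeta$ of $f(q)+G(q)u$. Take the first quotient as the estimate of $f(q)$, and subtract it from the others to estimate the columns of $G(q)$. This model has error $(1+2\sqrt m)c\zeta$, which is at most $\varepsilon$ for small $\zeta$. \pfbox

\noindent\textbf{Proof of Proposition \ref{prop:search}:}
\emph{Time.} For $n\geq1$, apply Theorem \ref{thm:packing} to $\bar\sigma_{n-1}$, once with center $x_0$ and once with center $y$. Every layer that is built satisfies
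\[
\#F_n\leq A_dh^{-d}e^{(d-1)\min\{nh,\,R-nh\}} .
\]
Regard the other layers as empty. Summing two geometric series gives
\[
\sum_{n=1}^N\sqrt{\#F_n}\leq A_dh^{-d/2-1}e^{(d-1)R/4}.
\]
The subtree formed by $F_n$ and its ancestors has at most $\min\{\#F_j,\#F_n\}\leq\sqrt{\#F_j\,\#F_n}$ edges between layers $j-1$ and $j$. Each is traversed twice. The total number of edge traversals, including a final trip toward $y$, is therefore at most
\[
2\Big(\sum_{n=1}^N\sqrt{\#F_n}\Big)^2+N\leq A_dh^{-d-2}e^{(d-1)R/2}.
\]
Each traversal, and the final approach to $y$, takes time at most $1/c$. Since $h=1/(2000K)$, the time bound follows.

\emph{Success.} Let $\gamma$ be a $(K,R)$-path, and put $\gamma_n:=\gamma(nh)$. We show by induction that, as long as the search has not stopped, some $p\in F_n$ satisfies
\begin{equation}\label{E:invariant}
|p-\gamma_n|\leq3h\,\sigma(\gamma_n).
\end{equation}
This holds for $n=0$. Assume it for some $n<N$. Since $\sigma$ and $\rho$ are $1$-Lipschitz, $0.99\leq\sigma(p)/\sigma(\gamma_n)\leq1.01$ and
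\[
\rho(p)\geq\Big(\frac1K-3h\Big)\sigma(\gamma_n)\geq\frac{\sigma(p)}{2K}\geq25r_p .
\]
Thus $\hat\rho_p\geq24r_p$, and $p$ is usable. As $k_\sigma(\gamma_n,\gamma_{n+1})\leq h$, estimate \eqref{E:k1} gives
\[
|\gamma_{n+1}-p|\leq5h\,\sigma(\gamma_n)=\frac{\sigma(\gamma_n)}{400K}\leq\frac{r_p}{2}.
\]
Hence $\gamma_{n+1}\in S_n$.

Suppose that the search does not stop in this iteration. Since $\bar\sigma_n\geq\sigma$, the parts of $\gamma$ before and after $\gamma_{n+1}$ have $k_n$-lengths at most $(n+1)h$ and $R-(n+1)h$. Therefore $\gamma_{n+1}\in E_n$. By maximality, some $q\in F_{n+1}$ has $k_n(q,\gamma_{n+1})<h$. By \eqref{E:child},
\[
\bar\sigma_n(\gamma_{n+1})\leq1.01\,s_p\leq2.1\,\sigma(\gamma_{n+1}).
\]
Applying \eqref{E:k1} to $\bar\sigma_n$, we obtain
\[
|q-\gamma_{n+1}|\leq2.1(e^h-1)\sigma(\gamma_{n+1})\leq3h\,\sigma(\gamma_{n+1}).
\]
This is \eqref{E:invariant} for $n+1$. If the search runs until $n=N-1$, the same argument gives $y=\gamma_N\in S_{N-1}$, so it ends at $y$. \pfbox

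\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
Every motion is an application of Lemma \ref{lem:local}, so the state stays in $\X$.

By Proposition \ref{prop:search}, round $i$, including its returns to the root, takes time at most
\[
A_dc^{-1}e^{(d-1)i/2}\sum_{j\geq0}\big(2^{d+2}e^{-4(d-1)}\big)^j .
\]
Since $d+2\leq4(d-1)$, the ratio of this series is at most $(2/e)^4<\frac12$. The first $i$ rounds together therefore take time at most $A_dc^{-1}e^{(d-1)i/2}$.

Consider an instance in $\I(C,\Delta,T)$. Put $j:=\lceil\log_2\kappa\rceil$ and $\alpha:=(d-1)\lambda T/2$. A $(2^j,\lceil\lambda T\rceil)$-path exists, so the algorithm stops by round
\[
\lceil\lambda T\rceil+8j\leq\lambda T+8\log_2\kappa+9 .
\]
As $4/\log2<6$, this gives
\begin{equation}\label{E:rough}
\tau\leq A_dc^{-1}\kappa^{6(d-1)}e^{\alpha}.
\end{equation}
The bound also holds if the algorithm stops in its first line.

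If $\lambda T>1/(16\kappa)$, then $\alpha>1/(32\kappa)$ and
\[
e^\alpha\leq(1+1/\alpha)(e^\alpha-1)\leq33\kappa(e^\alpha-1).
\]
Since $\lambda\leq c$, the claimed estimate follows from \eqref{E:rough}. If $\lambda T\leq1/(16\kappa)$, then \eqref{E:k1} and Lemma \ref{lem:gauges}(c) give
\[
|y-x_0|\leq(e^{\lambda T}-1)\sigma(x_0)\leq16\kappa\lambda T\,r_*\leq r_* .
\]
The algorithm then steers directly, and $\tau\leq4\kappa\lambda T/c\leq8\kappa\Psi(T)$ by Lemma \ref{lem:local}(a).

Finally, let $y$ lie in the component of $x_0$ in $\X$, and join the two points by a polygonal curve in $\X$. On this curve, $-f$ is interior to $G\U$, so $G$ has rank $d$ and $|G^\dagger f|<1$. By compactness, all its points are $(C,\Delta)$-regular for some $C$ and some $\Delta<1$. Traversed slowly enough, it is a trajectory of \eqref{E:sys} with input $G^\dagger(\dot x-f)$. The instance thus belongs to some $\I(C,\Delta,T)$. \pfbox

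\section{Proofs in Section \ref{sec:case}}\label{app:case}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
System \eqref{E:wall} has speed at most $\lambda s$, and it attains this speed in the direction $e_1$. It can move in any direction with speed $(L_G-\ell)s\geq(1-\Delta)\lambda s/2$. Put
\[
b:=\frac{2}{1-\Delta}+1+\log2,\qquad \delta:=e^{b-\lambda T/2}.
\]

Suppose first that $\delta>\frac14$, so that $\lambda T<2b+2\log4$. Take $s(x)=|x_1|$, $x_0=e_1$, and $y=e^{\lambda T}e_1$. The minimum time is exactly $T$, and it is attained by a regular trajectory. Every controller has $\tau\geq T$, and $T\geq a_{d,\Delta}\Psi(T)$ on this bounded range of $\lambda T$.

Now let $\delta\leq\frac14$, $x_0=-e_1$, and $y=e_1$. Let $P$ be a maximal $5\delta$-separated subset of the unit ball of the hyperplane $\{x_1=0\}$. The balls of radius $5\delta$ around $P$ cover that unit ball, so $M:=\#P\geq(5\delta)^{1-d}$.

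For $w\in P$, consider \eqref{E:wall} with $s=s^w$ and the polygonal curve through $-e_1$, $w-e_1$, $w+e_1$, and $e_1$. On its first and last segments, $s^w=1$. On the middle one, $s^w\geq\max\{|x_1|,\delta/2\}$. The curve is regular and can be traversed within time
\[
\frac{4}{(1-\Delta)\lambda}+\frac2\lambda\Big(1+\log\frac2\delta\Big)=T .
\]
All $M$ instances thus belong to $\I(1,\Delta,T)$.

Fix a deterministic controller, and let $\xi$ be its trajectory for the closed wall $s(x)=|x_1|$, which has the same data in (H2). Since $|\dot\xi_1|\leq\lambda|\xi_1|$, we have $\xi_1<0$ at all times. Let $t_w\in[0,\infty]$ be the first time at which $\xi$ meets $\B(w;\delta)$. The system with gate $w$ agrees with the closed wall outside this ball. By causality, its trajectory equals $\xi$ on $[0,t_w)$, so its arrival time is at least $t_w$.

The balls $\B(w;2\delta)$ are disjoint and do not contain $x_0$. Inside each of them, $|\dot\xi|\leq2\lambda\delta$. If $t_w$ is finite, $\xi$ therefore spends time at least $1/(2\lambda)$ in $\B(w;2\delta)$ before $t_w$. It follows that the $i$-th smallest of the times $t_w$ is at least $i/(2\lambda)$. Hence
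\[
\frac1M\sum_{w\in P}t_w\geq\frac{M}{4\lambda}\geq\frac{e^{(d-1)\lambda T/2}}{4\lambda(5e^{b})^{d-1}} .
\]
For a randomized controller, take expectations in this inequality and choose the $w$ with the largest expected arrival time. \pfbox

\noindent\textbf{Proof of Proposition \ref{prop:needed}:}
(a) Let $\delta:=2/C\leq\frac14$, and take $P$, $M$, and $s^w$ as in the preceding proof. Consider
\[
f=0,\qquad G=\operatorname{diag}(s^w,1,\dots,1),
\]
with $x_0=-2\delta e_1$ and $y=2\delta e_1$. Along the polygonal curve through $x_0$, $x_0+w$, $y+w$, and $y$, we have $\delta/2\leq s^w\leq1$. The curve is thus $(C,0)$-regular, and it can be traversed within time $2+2(1+\log4)<7$.

Define $\xi$ and $t_w$ as before, using the system with $|x_1|$ in place of $s^w$. Again the arrival time for gate $w$ is at least $t_w$. The projection of $\xi$ onto $\{x_1=0\}$ has speed at most one, and the projections of the balls $\B(w;\delta)$ are at least $3\delta$ apart. The average of the times $t_w$ is therefore at least $3\delta(M-1)/2$. For large $C$ this is at least $C^{d-2}/A_d$. Taking expectations covers randomized controllers.

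(b) Let $g(t):=\frac12\max\{0,1-|t-3|\}$, $x_0=(0,0)$, and $y=(4,0)$. Consider the two systems
\[
\dot x_1=2+u_1,\qquad \dot x_2=\pm g(x_1)+\max\{0,1-x_1\}\,u_2 .
\]
The constant input $(0,\mp1)$ reaches $y$ at time $2$. Under any input, $\dot x_1\geq1$. The systems agree on $\{x_1<2\}$, so a given controller produces the same value of $x_2$ in both when $x_1=1$. Between $x_1=1$ and $x_1=4$, the net change of $x_2$ is strictly positive in one system and strictly negative in the other. At most one of the two trajectories therefore passes through $y$. \pfbox

\end{document}
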